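# A direct proof of SDP tightness for quadratic third-order tensor programming with few constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang, Yang and Zhao proved that a quadratic program in an $n_1\times n_2\times n_3$ tensor, with $m\le n_2$ inequality constraints, has a tight semidefinite programming (SDP) relaxation under solvability and rank assumptions. We give a short proof by elementary linear algebra. The relaxation differs from the original problem by one positive semidefinite matrix. We absorb the rank-one summands of this matrix into the tensor, each by one small linear system and an explicit formula. The proof uses no duality, no extreme points and no rank bound for SDP solutions, and its only assumption is $m\le n_2n_3$.

**Keywords** quadratic third-order tensor programming, quadratic matrix programming, SDP relaxation, rank-one update

**MSC(2000):** 15A69, 90C20, 90C22, 90C26

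## 1. Introduction

A third-order tensor $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$ can be viewed as a list of $n_3$ matrices, its slices $X^l\in\mathbb R^{n_1\times n_2}$ with $X^l_{ik}=\mathcal X_{ikl}$. Placing the slices side by side gives its unfolding [4].

This paper concerns the *quadratic third-order tensor programming* problem of Yang, Yang and Zhao [8],

$$
(\mathrm{QTTP})\qquad \min\ f_0(\mathcal X)\quad \text{s.t.}\quad f_p(\mathcal X)\le 0,\quad p=1,\dots,m,
$$

where

$$
f_p(\mathcal X)=\sum_{l=1}^{n_3}\Big(A^p\bullet X^l(X^l)^T+2B^p\bullet X^l\Big)+c^p,\qquad p=0,\dots,m, \tag{1.1}
$$

with $A^p\in\mathbb S^{n_1}$, $B^p\in\mathbb R^{n_1\times n_2}$ and $c^p\in\mathbb R$. The matrices $A^p$ may be indefinite. For $n_3=1$ this is quadratic matrix programming (QMP) [1] with inequality constraints.

The main theorem of [8], Theorem 2.1 there, concerns an SDP relaxation (RHQTP), recalled in section 2. It assumes that (RHQTP) and its dual are solvable, that the matrices in every optimal solution of (RHQTP) have rank at least $n_2$, and that $m\le n_2$. It concludes that (QTTP) is solvable and has the same optimal value as (RHQTP).

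Two routes to results of this kind are known.

- Beck [1] proved tightness for QMP with $r$ columns and at most $r$ constraints, by homogenizing the problem and applying the rank bound of Pataki [5]. The proof in [8] follows this route. It introduces orthogonal matrix variables, runs a rank reduction on all the SDP blocks, and keeps track of optimality by complementary slackness.
- Wang and Kılınç-Karzan [7, Section 4.1] proved the stronger property of convex hull exactness for the same number of constraints. They assume that $A^0+\sum_p\lambda_pA^p\succ0$ for some $\lambda\ge0$. Their proof uses conic duality, the faces of the polar of the cone of convex Lagrange multipliers, and the representation of a convex set by its extreme points.

Our proof needs none of these tools. We do use the rank-one perturbations $X+vw^T$ that serve as rounding directions in [7]. There they show that a point is not extreme. Here we choose $w$ so that a whole rank-one summand of the relaxation's slack disappears in one step, while neither the objective nor any constraint value increases. Treating rank-one terms one at a time is also an old idea, used for two quadratic forms in [3, Appendix B.3].

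The contribution is the proof. We obtain the theorem for $m\le n_2n_3$ without the dual or rank hypotheses, but we do not claim this range as new: it is what Beck's theorem gives for the unfolded tensor.

Section 2 contains the complete proof. Section 3 describes the resulting procedure and shows that the bound on $m$ is sharp when $n_3=1$. The separate results of [8] on homogeneous problems are not treated.

We keep the notation of [8]. Thus $\mathbb S^n$ and $\mathbb S^n_+$ are the symmetric and the positive semidefinite matrices of order $n$, and $A\bullet B=\mathrm{Tr}\,A^TB$. The norm of a vector is Euclidean, and inequalities between vectors are entrywise. The infimum of a problem (P) is $v_{min}(\mathrm P)\in[-\infty,+\infty]$, and (P) is *solvable* if it has an optimal solution.

## 2. The semidefinite relaxation and its tightness

Put $r=n_2n_3$. We identify $\mathcal X$ with its unfolding $X=(X^1,\dots,X^{n_3})\in\mathbb R^{n_1\times r}$ and set $C^p=(B^p,\dots,B^p)\in\mathbb R^{n_1\times r}$. Then (1.1) reads

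$$
f_p(X)=A^p\bullet XX^T+2C^p\bullet X+c^p. \tag{2.1}
$$

The relaxation of [8] is

$$
\begin{aligned}
(\mathrm{RHQTP})\qquad \min\quad&\sum_{l=1}^{n_3}M_{f_0}\bullet U^l\\
\text{s.t.}\quad&\sum_{l=1}^{n_3}M_{f_p}\bullet U^l\le0,\quad p=1,\dots,m,\\
&U^l=\begin{pmatrix}Y^l&X^l\\(X^l)^T&I_{n_2}\end{pmatrix}\in\mathbb S_+^{n_1+n_2},\quad l=1,\dots,n_3,
\end{aligned}
$$

where

$$
M_{f_p}=\begin{pmatrix}A^p&B^p\\(B^p)^T&\frac{c^p}{n_2n_3}I_{n_2}\end{pmatrix}.
$$

In [8] the condition that the lower right block of $U^l$ equals $I_{n_2}$ is written entry by entry, as $N^{st}\bullet U^l=2\delta_{st}$.

The usual Schur complement isolates the difference between the two problems.

**Property 2.1**

Let $(U^l)_{l=1}^{n_3}$ be feasible for (RHQTP), and let $S=\sum_l\big(Y^l-X^l(X^l)^T\big)$. Then $S\succeq0$ and

$$
\sum_{l=1}^{n_3}M_{f_p}\bullet U^l=f_p(X)+A^p\bullet S,\qquad p=0,\dots,m. \tag{2.2}
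$$

*Proof.* The quadratic form of $U^l$ at the vector $(y,-(X^l)^Ty)$ equals $y^T\big(Y^l-X^l(X^l)^T\big)y$, so each summand of $S$ is positive semidefinite. Summing $M_{f_p}\bullet U^l=A^p\bullet Y^l+2B^p\bullet X^l+c^p/n_3$ over $l$ gives (2.2). $\square$

The next proposition absorbs a rank-one matrix $vv^T$ into $X$.

**Proposition 2.1**

Suppose that $m\le r$. For every $X\in\mathbb R^{n_1\times r}$ and $v\in\mathbb R^{n_1}$ there is $w\in\mathbb R^r$ such that

$$
f_p(X+vw^T)\le f_p(X)+A^p\bullet vv^T,\qquad p=0,\dots,m.
$$

*Proof.* Let $a_p=v^TA^pv$ and $g_p=(A^pX+C^p)^Tv$. Expanding (2.1) gives

$$
f_p(X+vw^T)-f_p(X)-A^p\bullet vv^T=2g_p^Tw+a_p(\|w\|^2-1). \tag{2.3}
$$

Let $H$ be the $(m+1)\times(r+1)$ matrix with rows $(g_p^T,a_p)$. There is $z=(u,s)\in\mathbb R^r\times\mathbb R$ with

$$
Hz\le0\qquad\text{and}\qquad \tau:=\|z\|-s>0.
$$

Indeed, if $H$ has a nonzero kernel vector, take it as $z$, with its sign chosen so that $s\le0$. Otherwise $H$ is square and invertible, because $m\le r$. Then take a column of $-H^{-1}$ whose first entry is nonzero, so that $Hz\le0$ and $u\ne0$.

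Set $w=u/\tau$. Since $\|u\|^2=\|z\|^2-s^2=\tau(\tau+2s)$, we have $\|w\|^2-1=2s/\tau$. The right side of (2.3) is therefore

$$
\frac2\tau\,(g_p^Tu+a_ps)\le0. \qquad\square
$$

Applying this to each rank-one summand of $S$ gives tightness.

**Theorem 2.1**

Suppose that $m\le n_2n_3$. For every feasible point $(U^l)_{l=1}^{n_3}$ of (RHQTP) there is a tensor $\widehat{\mathcal X}$ with

$$
f_p(\widehat{\mathcal X})\le\sum_{l=1}^{n_3}M_{f_p}\bullet U^l,\qquad p=0,\dots,m. \tag{2.4}
$$

Consequently $v_{min}(\mathrm{QTTP})=v_{min}(\mathrm{RHQTP})$, and (QTTP) is solvable if and only if (RHQTP) is solvable.

*Proof.* Take $X$ and $S$ from Property 2.1 and write $S=\sum_{j=1}^kv_jv_j^T$, where $k=\mathrm{rank}(S)$. Apply Proposition 2.1 with $v_1,\dots,v_k$ in turn, each time to the matrix produced by the previous step. The final matrix $\widehat X$ satisfies

$$
f_p(\widehat X)\le f_p(X)+\sum_{j=1}^kA^p\bullet v_jv_j^T=f_p(X)+A^p\bullet S,\qquad p=0,\dots,m.
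$$

By (2.2), this is (2.4).

Thus every feasible point of (RHQTP) yields a feasible tensor with no larger objective value. Conversely, a feasible tensor yields a feasible point of (RHQTP) with the same objective value, by taking $Y^l=X^l(X^l)^T$. Hence the two infima agree, and both constructions send optimal solutions to optimal solutions. $\square$

Since $n_2\le n_2n_3$, this contains [8, Theorem 2.1]. Of the hypotheses of that theorem, only the bound on $m$ and the solvability of (RHQTP) are needed for its conclusion.

## 3. The recovery procedure and the number of constraints

The proof of Theorem 2.1 is constructive. After one factorization of $S$, it takes $\mathrm{rank}(S)\le n_1$ steps. Each step requires Gaussian elimination on a matrix of size $(m+1)\times(r+1)$ and one square root. The starting point only has to be feasible, so an $\varepsilon$-optimal feasible point of (RHQTP) gives an $\varepsilon$-optimal feasible tensor.

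The formula for $w$ is the stereographic projection of $z/\|z\|$ from the north pole of the unit sphere in $\mathbb R^{r+1}$. This projection turns the $m+1$ quadratic inequalities obtained from (2.3) into homogeneous linear inequalities in $r+1$ unknowns, which explains the condition $m\le r$. For $n_3=1$ the condition cannot be relaxed.

**Example 3.1**

Let $n_1=n_3=1$, $n_2=r$ and $m=r+1$, and regard the variable as a vector $x\in\mathbb R^r$. Let $b_1,\dots,b_r$ be the standard basis of $\mathbb R^r$, and let $b_{r+1}=-(b_1+\dots+b_r)$. Consider

$$
\min\ -\|x\|^2\quad\text{s.t.}\quad \|x\|^2+2b_p^Tx-1\le0,\quad p=1,\dots,r+1. \tag{3.1}
$$

The relaxation replaces $\|x\|^2$ by a variable $y\ge\|x\|^2$. Adding its constraints gives $y\le1$, and $(x,y)=(0,1)$ is feasible. So the relaxation is solvable with value $-1$.

The feasible set of (3.1) is closed, contains $0$ and lies in the unit ball. A feasible unit vector would satisfy $b_p^Tx\le0$ for all $p$, which forces $x=0$, a contradiction. By compactness, $v_{min}(3.1)>-1$.

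For $n_3\ge2$ we do not claim that $n_2n_3$ is the best bound. The matrices $C^p$ then repeat a single block, and structure in a QMP can allow more constraints; see [2].
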